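\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Entropic control of acceptance probabilities in interacting systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average acceptance probability $\A$ of a Metropolis--Hastings sampler lies between $e^{-D}/2$ and $e^{-D/2}$, where $D$ is the R\'enyi divergence of order $1/2$ between the direct and reverse moves. Predescu proved these bounds and showed that the upper exponent is exact for independent, identical subsystems. We close the factor of two between the exponents for interacting systems, phase transitions included. A general inequality controls the loss through the first sign change of a characteristic function. For Smart Monte Carlo and random-walk Metropolis, with bounded many-body forces of any range and steps below a dimension-free threshold, we obtain $\A\geq c\,e^{-D/2}/\sqrt{1+D}$, which has the optimal order. For positive-definite proposals and parallel tempering, $\A\geq e^{-D/2}/(2+D)$ holds for every system, and we find the best possible bound. For every other symmetric product proposal, the upper exponent is wrong for some systems. For local moves of any length on $n$ sites, the error in the exponent is $O(w+\log n)$, where $w$ is the cutwidth of the interaction graph. On a lattice this is a surface term, and it can be attained. The exponent is exact for all local samplers if and only if $w=o(n)$.
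\end{abstract}
\maketitle

\section{Introduction}

A Monte Carlo move that changes many coordinates at once is usually rejected unless it is nearly in detailed balance. Predescu \cite{Pre} measured the imbalance by an entropy. Let $\rho$ be the target density and $T$ the proposal. Write $z=(x,y)$, $\bar z=(y,x)$, and $p(z)=\rho(x)T(y|x)$. The average acceptance probability $\A$ and the R\'enyi divergence $D$ of order $1/2$ are given by
\[
\A=\int\min\{p(z),p(\bar z)\}\,dz,\qquad B=e^{-D/2}=\int\sqrt{p(z)p(\bar z)}\,dz .
\]
Densities refer to $\sigma$-finite measures, and we assume $D<\infty$. Predescu's main result is
\begin{equation}\label{old}
\tfrac12e^{-D}\leq\A\leq e^{-D/2}.
\end{equation}
In terms of the \emph{gap}
\[
\Gamma=-\log\A-D/2,
\]
it reads $0\leq\Gamma\leq D/2+\log2$. For $n$ independent and identically distributed subsystems, he also proved $\Gamma=O(\sqrt n)$, so that the upper bound has the right exponent. The systems one simulates are seldom independent, and for them Eq.~(\ref{old}) leaves the exponent uncertain by a factor of two.

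The best lower bound that uses $D$ alone is the classical $\A\geq1-(1-e^{-D})^{1/2}$ \cite{Kai}, which has the same exponent as that of Eq.~(\ref{old}). A bound by the Kullback--Leibler divergence appears in Ref.~\cite{Nek}. For independent subsystems, the polynomial prefactors are known from large deviation theory \cite{BR,ZL}. Hiai, Mosonyi, and Ogawa \cite{HMO} proved that the corresponding exponent in hypothesis testing is exact for translation-invariant chains with a factorization property, and for sequences with a differentiable limiting free energy. Large deviation principles are also classical for translation-invariant lattice systems \cite{Geo}. These last results are asymptotic and give no information at fixed $D$. Optimal scaling theory computes the limit of $\A$ under a critical choice of step, for products \cite{RGG,RR,DSZ} and for certain dependent targets \cite{BrR,YRR}. Finite-dimensional bounds for random walks are available in terms of smoothness constants \cite{ALPW}, rather than $D$. Our aim is to bound $\Gamma$ at finite size, without independence, homogeneity, convexity, or decay of correlations.

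As in Ref.~\cite{Pre}, let $\E_s$ and $P_s$ refer to the symmetric density $p_s(z)=\sqrt{p(z)p(\bar z)}/B$, and let $X(z)=\log[p(\bar z)/p(z)]$. The law of $X$ under $p_s$ is symmetric, so $\varphi(\omega)=\E_se^{i\omega X}$ is real. It is positive near the origin. In Section~II, we prove an inequality that applies to every sampler.

\begin{theorem}\label{T1}
If $\Omega>0$ and $\varphi\geq0$ on $[0,\Omega]$, then
\begin{equation}\label{gen}
\A\geq\frac{e^{-D/2-\pi/\Omega}}{2+\Omega\,\E_s|X|},\qquad\text{and}\qquad \E_s|X|\leq D+\log4 .
\end{equation}
\end{theorem}

Thus the upper exponent can fail only if zeros of $\varphi$ approach the origin, in the manner of Lee--Yang zeros. In Section~III, we exclude this for the usual small-step algorithms. Take $\rho\propto e^{-V}$ on $\mathbb R^n$, with the inverse temperature included in $V$, and suppose that
\begin{equation}\label{pot}
V=\sum_{|b|\leq k}\Phi_b,\qquad |\partial_i\Phi_b|\leq F_b,\qquad \sum_{b\ni i}F_b\leq F\quad\text{for all }i .
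\end{equation}
Here $\Phi_b$ is a $C^1$ function of the coordinates in the set $b$. Disordered, long-range, and mean-field interactions are allowed. The proposal is
\begin{equation}\label{prop}
y_i=x_i-\theta\sigma^2\partial_iV(x)+\sigma\xi_i ,
\end{equation}
where the $\xi_i$ are independent with density $f$. Either $f$ is standard Gaussian and $0\leq\theta\leq1$, or $\theta=0$ and $f$ is an even density supported in $[-1,1]$. The choice $\theta=1/2$ is Smart Monte Carlo \cite{RDF}, also known as the Metropolis-adjusted Langevin algorithm.

\begin{theorem}\label{T2}
For Eqs.~(\ref{pot}) and (\ref{prop}) with $\sigma F\leq16^{-k-1}/k$, and for every $n$,
\begin{equation}\label{short}
\frac{e^{-\pi}}{2+\sqrt{8D}}\;e^{-D/2}\leq\A\leq e^{-D/2}.
\end{equation}
The order $D^{-1/2}$ of the prefactor cannot be improved.
\end{theorem}

Section~IV treats the samplers for which $\varphi\geq0$ on the whole line, which we call \emph{positive}. Whatever the target, they include independence samplers, parallel tempering swaps, and random walks whose step density has a nonnegative Fourier transform.

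\begin{theorem}\label{T3}
(a) Every positive sampler satisfies
\begin{equation}\label{pos}
\A\geq\psi(D):=\sup_{a>0}\left\{\frac{2e^{-D/2}}{a}-\frac2{e^a-1}\right\}\geq\frac{e^{-D/2}}{2+D}.
\end{equation}
(b) For each $D>0$, a parallel tempering swap attains $\A=\psi(D)$. Any given random walk on $\mathbb R^d$ with an even step density approaches the point $(D,\psi(D))$ along suitable targets. As $D\to\infty$, $\psi(D)\sim4e^{-D/2}/D$.

(c) Let $t$ be a symmetric transition density, used independently on each of $n$ coordinates. If $t$ is positive semidefinite on $L^2$, then $\Gamma\leq\log(2+D)$ for all $n$ and all targets. Otherwise, there are $c>0$ and targets with $D=O(n)$ and $\Gamma\geq cn-\log2$.
\end{theorem}

In Section~V, we allow long steps without positivity and restrict the geometry instead. Let the state space be a product indexed by the $n$ vertices of a graph $G$ with degrees at most $\Delta$. Let $N_i$ consist of $i$ and its neighbors. Put $z_i=(x_i,y_i)$, and let $\tau_S$ exchange $x_i$ and $y_i$ for all $i\in S$. We call a sampler \emph{local on $G$ with strength $J>0$} if two conditions hold. First,
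\begin{equation}\label{loc1}
p(z)\,1_{\{p(\bar z)>0\}}=e^{W(z)}\prod_it_i(z_i),\qquad W=\sum_iW_i,
\end{equation}
where each $t_i\geq0$ is symmetric and each $W_i$ is a real function of $(z_j)_{j\in N_i}$. Second, the oscillations $R_i(z)=\max_{S,S'}|W_i(\tau_Sz)-W_i(\tau_{S'}z)|$ satisfy
\begin{equation}\label{loc2}
\E_s\exp\Big(J^{-1}\sum_{i\in U}R_i\Big)\leq e^{|U|}\quad\text{for every set of sites }U.
\end{equation}
The bound $R_i\leq J$ is sufficient. The \emph{cutwidth} $w$ of $G$ is the least integer such that, in some numbering of the vertices, at most $w$ edges leave each set $\{1,\dots,j\}$.

\begin{theorem}\label{T4}
(a) Every local sampler satisfies
\begin{equation}\label{cut}
\Gamma\leq(2J+1)\log n+2J(2w+\Delta+1).
\end{equation}
(b) Let $G$ join any two sites that occur in a common nonzero $\Phi_b$. For every $\sigma>0$, the samplers of Eqs.~(\ref{pot}) and (\ref{prop}) are local on $G$, with $J$ depending only on $\sigma F$ and $\Delta$.

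(c) On the grid $\{1,\dots,L\}^d$ with $d,L\geq2$, Eq.~(\ref{cut}) gives $\Gamma=O(L^{d-1})$. A local sampler whose strength depends only on $d$ has $\Gamma\geq L^{d-1}/2$.

(d) Along a sequence of graphs with bounded degrees and $n\to\infty$, all local samplers of bounded strength have $\Gamma=o(n)$ if and only if $w=o(n)$.
\end{theorem}

Section~VI discusses the consequences for simulations. Three technical arguments are placed in the appendices.

\section{Proof of the general inequality}

The definitions give
\begin{equation}\label{basic}
\A=B\,\E_se^{-|X|/2},\qquad B\,\E_se^{X/2}=B\,\E_s\cosh(X/2)\leq1 .
\end{equation}
Set $M=\E_s|X|$. By Jensen's inequality, $e^{M/2}\leq\E_se^{|X|/2}\leq2/B$. This is the bound $M\leq D+\log4$.

To find mass near $X=0$, we use Selberg's minorant of an interval \cite{Vaa},
\[
g(u)=\frac{\sin^2\pi u}{\pi^2u^2(1-u^2)}=\int_{-1}^1\hat g(t)e^{2\pi iut}dt,\qquad \hat g(t)=1-|t|+\frac{\sin2\pi|t|}{2\pi}.
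\]
The identity follows by direct integration. With $v=1-|t|$ we have $\hat g=v-\sin(2\pi v)/2\pi\geq0$. For $|t|\leq1/2$ we also have $\hat g\geq1-|t|$. Hence $\hat g(t)\geq(1-2|t|)_+$ and $g\leq g(0)=1$. Moreover, $g(u)\leq0$ for $|u|\geq1$.

The hypothesis and the inequality $\cos u\geq1-|u|$ give $\varphi(\omega)\geq(1-M|\omega|)_+$ for $|\omega|\leq\Omega$. Therefore,
\[
P_s\Big(|X|\leq\frac{2\pi}\Omega\Big)\geq\E_s\,g\Big(\frac{\Omega X}{2\pi}\Big)=\int_{-1}^1\hat g(t)\varphi(\Omega t)\,dt
\geq\int\big[1-(2+\Omega M)|t|\big]_+dt=\frac1{2+\Omega M}.
\]
On this event $e^{-|X|/2}\geq e^{-\pi/\Omega}$, and Eq.~(\ref{basic}) proves Theorem~\ref{T1}.

A loss of order $1/\Omega$ is unavoidable. For a flip between two states of unequal weight, $X$ takes two values $\pm h$. Then $\varphi$ first changes sign at $\Omega=\pi/2h$, and $\Gamma=h/2=\pi/4\Omega$.

\section{Analysis of the Smart Monte Carlo method}

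The target may have long-range order, so we cannot expand around independent particles. We condition instead on the midpoint of the move. The remaining variables are the displacements, and these are weakly coupled when the step is short. The following lemma is proved in Appendix~A by the polymer method of Refs.~\cite{GK,KP}.

\begin{lemma}\label{L1}
Let $u_1,\dots,u_n$ be independent, and let $r_i\geq0$ be a function of $u_i$ with $\E r_i^l\leq l!$ for all $l\geq1$. Consider finitely many complex terms $\Psi_\alpha$. Each depends only on the variables in a support $b_\alpha$ of size at most $\kappa$, and satisfies $|\Psi_\alpha|\leq\epsilon_\alpha r_i$ for a designated site $i\in b_\alpha$, its owner. If
\[
\sum_{\alpha:\,j\in b_\alpha}\epsilon_\alpha\leq4^{-\kappa-1}\quad\text{for all }j,
\]
then $\E\exp(\sum_\alpha\Psi_\alpha)\neq0$.
\end{lemma}

Write $x=m-\sigma u/2$ and $y=m+\sigma u/2$. Up to a constant factor, $p(x,y)=e^{W(x,y)}\prod_if(u_i)$, where
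\begin{equation}\label{W}
W(x,y)=-V(x)-\theta(y-x)\cdot\nabla V(x)-\tfrac12\theta^2\sigma^2|\nabla V(x)|^2 .
\end{equation}
Fix $m$, let the $u_i$ be independent with density $f$, and set $r_i=(1+|u_i|)/2$. Both kinds of $f$ have $\E|u_i|^l\leq l!$, so $\E r_i^l\leq l!$ by convexity.

The function $W(x,y)+V(m)$ is a sum of terms of two types, each owned by the site $i$. For $i\in b$, there is the term
\[
\sigma u_i\Big[\frac12\int_0^1\partial_i\Phi_b(m-t\sigma u/2)\,dt-\theta\,\partial_i\Phi_b(x)\Big].
\]
It has support $b$ and is bounded by $3\sigma F_br_i$. For $i\in b\cap b'$, there is the term
\[
-\tfrac12\theta^2\sigma^2\,\partial_i\Phi_b(x)\,\partial_i\Phi_{b'}(x).
\]
It has support $b\cup b'$ and is bounded by $\sigma^2F_bF_{b'}r_i$. The coefficients of the terms whose support contains a given site add up to at most $3k\sigma F+2k\sigma^2F^2\leq5k\sigma F$. The same holds for $W(y,x)+V(m)$, on replacing $u$ by $-u$.

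Since $X=W(y,x)-W(x,y)$, the conditional generating function is
\[
\varphi_m(s):=\E_s[e^{sX}\mid m]=\frac{Z_m(s)}{Z_m(0)},\qquad
Z_m(s)=\E\,e^{(\frac12-s)W(x,y)+(\frac12+s)W(y,x)+V(m)} .
\]
It is entire, because the exponent grows at most linearly in $u$. It is even, by the symmetry $u\mapsto-u$. For complex $|s|\leq1$, the coefficients at any site add up to at most $15k\sigma F\leq16^{-k}$. Lemma~\ref{L1} applies with $\kappa=2k-1$ and shows that $\varphi_m$ has no zeros in the closed unit disk. On the imaginary axis $\varphi_m$ is real, and $\varphi_m(0)=1$. Thus $\varphi_m(i\omega)>0$ for $0\leq\omega\leq1$. Averaging over $m$, we may take $\Omega=1$ in Theorem~\ref{T1}.

The absence of zeros also bounds the variance of $X$ by $D$. The argument is Carath\'eodory's coefficient estimate; the use of zero-free disks to control cumulants goes back at least to Ref.~\cite{Bry}. Put $v_m=\E_s[X^2\mid m]$ and $d_m=\log\varphi_m(1/2)$. In the unit disk, $\log\varphi_m(s)$ is analytic, with expansion $v_ms^2/2+O(s^4)$. Consequently, $h(t)=\log|\varphi_m(e^{it}/2)|$ has mean zero, and its Fourier coefficient on $\cos2t$ is $v_m/8$. We have $|\varphi_m(s)|\leq\varphi_m(\mathrm{Re}\,s)$, and $\varphi_m$ is even and convex on the real axis. Hence $h\leq d_m$, and
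\[
\frac{v_m}8=\frac1\pi\int_0^{2\pi}h(t)(1+\cos2t)\,dt\leq2d_m .
\]
Jensen's inequality and Eq.~(\ref{basic}) give $\E_sd_m\leq\log\E_se^{X/2}\leq D/2$. It follows that
\[
\E_sX^2\leq8D .
\]
Inserting $\E_s|X|\leq\sqrt{8D}$ into Eq.~(\ref{gen}) proves Eq.~(\ref{short}).

For optimality, take $V=\sum_i(1+x_i^2)^{1/2}$ and the Gaussian random walk with $\sigma=\ell/\sqrt n$. Let $I$ be the equilibrium average of $(\partial_1V)^2$. By Ref.~\cite{RGG}, the acceptance probability for this product target tends to $\mathrm{erfc}(\ell\sqrt{I/8})$ as $n\to\infty$. By Plancherel's theorem, one coordinate has $B=1-\sigma^2I/8+o(\sigma^2)$, so $D\to\ell^2I/4$. In the limit, $\A=\mathrm{erfc}\sqrt{D/2}$, with $D$ arbitrary. This is asymptotic to $(2/\pi D)^{1/2}e^{-D/2}$ for large $D$, which completes the proof of Theorem~\ref{T2}.

\section{The acceptance probability as an extremal problem}

We first identify the positive samplers announced above. For a symmetric proposal,
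\[
B\varphi(\omega)=\iint\rho(x)^{1/2-i\omega}\,T(y|x)\,\rho(y)^{1/2+i\omega}\,dx\,dy .
\]
Since $\rho^{1/2+i\omega}\in L^2$, this is nonnegative when $T$ is positive semidefinite. For a random walk, it suffices that the step density have a nonnegative Fourier transform. Examples are the Gaussian and its scale mixtures, including the density $(1+z^2)^{-3/2}/2$ recommended in Ref.~\cite{Pre}. For $T(y|x)=q(y)$,
\[
B\varphi(\omega)=\Big|\int\rho^{1/2+i\omega}q^{1/2-i\omega}dx\Big|^2\geq0 .
\]
A parallel tempering swap is described by the same formulas, with $\rho$ and $q$ the two Boltzmann densities.

Several related ideas should be mentioned. Fourier representations of this kind are used for the area under a receiver operating characteristic \cite{BAC}. Positive proposals are used in Ref.~\cite{Bax} to control the spectrum of a Metropolis chain. A logarithmic loss between a quadratic form and its values on sets is familiar from the lemma of Bilu and Linial \cite{BL}. Our extremal problem is a weighted relative of Tur\'an's problem for positive-definite functions \cite{KR}, and we solve it by periodization.

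\emph{Proof of Theorem~\ref{T3}(a).} Fix $a>0$, put $c_a=2/(e^a-1)$, and define
\[
H(x)=e^{-|x|/2}+c_a\cosh(x/2),\qquad P(x)=\sum_{j\in\mathbb Z}e^{-|x+2aj|/2}.
\]
Summing two geometric series shows that $P=H$ on $[-2a,2a]$. The function $H$ is convex on $[0,\infty)$, and $H(0)=H(2a)$. Thus the periodic function $P$ never exceeds $H(0)$, while $H\geq H(0)$ outside $[-2a,2a]$. So $P\leq H$ everywhere. The Fourier series of $P$ is absolutely convergent:
\[
P(x)=\frac2a\sum_{j\in\mathbb Z}\frac{e^{i\pi jx/a}}{1+4\pi^2j^2/a^2}.
\]
Positivity of the sampler and Eq.~(\ref{basic}) now give
\begin{equation}\label{chain}
\A+c_a\geq B\,\E_sH(X)\geq B\,\E_sP(X)\geq2B/a .
\end{equation}
This proves $\A\geq\psi(D)$. For $a=2+D$, we have $e^a-1\geq(e^2-1)e^D\geq2ae^{D/2}$. Then $c_a\leq B/a$, which gives the last bound in Eq.~(\ref{pos}).

\emph{Proof of (b).} On $[-a,a]$, take $\rho(x)=ce^{x/2}$ and $q(x)=ce^{-x/2}$, with $c=1/[4\sinh(a/2)]$. These are the energy distributions, at two temperatures, of a system with an exponential density of states on an interval. Under $p_s$, the variables $x$ and $y$ are independent and uniform, and $X=y-x$. Thus $|X|\leq2a$, and $\varphi(\pi j/a)=0$ for $j\neq0$. Since $p$ does not vanish, Eq.~(\ref{basic}) holds with equality. So does every step of Eq.~(\ref{chain}), and
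\begin{equation}\label{param}
e^{D/4}=\frac{\sinh(a/2)}{a/2},\qquad \A=\psi(D)=\frac{a-1+e^{-a}}{\cosh a-1}.
\end{equation}
Every $D>0$ occurs. As $a\to\infty$, we have $D\sim2a$ and $\psi/B\sim2/a$, which gives the stated asymptotics.

For random walks, let $\chi$ be a function of period one whose values on $[0,1]$ are distributed as $e^x$ is under $q$. Then
\[
\int_0^1\chi=1,\qquad\int_0^1\!\!\int_0^1\min\{\chi(s),\chi(t)\}\,ds\,dt=\psi(D),\qquad\Big(\int_0^1\sqrt\chi\Big)^2=e^{-D/2}.
\]
For integers $N,K$, take the target $K^{-d}\chi(Nx_1)$ on the cube $[0,K]^d$. A rapidly oscillating bounded periodic function converges to its mean when tested against an integrable function. As $N\to\infty$, the values of $\A$ and $B$ therefore tend to $\psi(D)$ and $e^{-D/2}$, each multiplied by the probability that a step from a uniform point stays in the cube. That probability tends to one as $K\to\infty$.

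\emph{Proof of (c).} Tensor powers of a positive semidefinite operator are positive semidefinite, so the first claim follows from (a).

For the second, write $[u,v]=\iint u(x)t(x,y)v(y)\,dx\,dy$, a bounded symmetric form on $L^2$. By approximation and scaling, there is a real $h$ with $[h,h]<0$ and $|h|\leq1/2$, supported in a set $S$ of finite measure. Put $e=1_S$ and $g_0=e+h$. The numbers $[e,e]$, $[e,g_0]$, and $[g_0,g_0]$ are positive, since $t$ cannot vanish almost everywhere on $S\times S$. Also,
\[
[e,e][g_0,g_0]-[e,g_0]^2=[e,e][h,h]-[e,h]^2<0 .
\]
We can thus choose $\lambda$ strictly between $[e,e]/[e,g_0]$ and $[e,g_0]/[g_0,g_0]$. The function $g=\lambda g_0$ satisfies $[e,g]>\max\{[e,e],[g,g]\}$.

On $S^n$, let $g_n(x)=\prod_ig(x_i)$ and $\rho=\max\{1,g_n\}^2/Z$. Then
\[
Z\sqrt{\rho(x)\rho(y)}\geq g_n(y),\qquad Z\min\{\rho(x),\rho(y)\}\leq1+g_n(x)g_n(y).
\]
Integration against the proposal gives $ZB\geq[e,g]^n$ and $Z\A\leq[e,e]^n+[g,g]^n$. Hence $\Gamma\geq cn-\log2$ with $c>0$. Finally, $Z$ grows at most exponentially, so $D=O(n)$. This completes the proof.

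The flat window falls under the second alternative, because its Fourier transform changes sign. To illustrate the first, take $a=10$ in Eq.~(\ref{param}), so that $D\approx10.8$. The lower bound of Eq.~(\ref{old}) is about $1.0\times10^{-5}$, ours is $8.2\times10^{-4}$, and the upper bound is $4.5\times10^{-3}$.

\section{Scaling of the gap with the geometry}

We reverse a move one site at a time. Along the way $X$ changes sign, and the only cost of stopping at the crossing is an interface. Sweeps in a cutwidth ordering are used in Ref.~\cite{BKMP} to bound the relaxation time of Glauber dynamics.

\emph{Proof of Theorem~\ref{T4}(a).} Number the sites so as to attain the cutwidth. Let $\tau_j=\tau_{\{1,\dots,j\}}$ and $X_j(z)=X(\tau_jz)$. By Eq.~(\ref{loc1}), the set where $p_s>0$ is invariant under every $\tau_j$, and on it $X(z)=W(\bar z)-W(z)$.

Since $X_n=-X_0$, the events $E_j=\{X_{j-1}X_j\leq0\}$, $1\leq j\leq n$, cover this set. Fix $j$ with $P_s(E_j)\geq1/n$. An exchange at site $j$ affects only the $W_i$ with $i\in N_j$. On $E_j$, therefore,
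\[
|X_j|\leq|X_j-X_{j-1}|\leq2\sum_{i\in N_j}R_i .
\]

Let $\partial$ be the set of endpoints of the edges leaving $\{1,\dots,j\}$, and write $z'=\tau_jz$. If $i\notin\partial$, then $N_i$ lies on one side of the cut, and $W_i(z')+W_i(\bar z')=W_i(z)+W_i(\bar z)$. Consequently,
\[
W(z')+W(\bar z')\geq W(z)+W(\bar z)-2\sum_{i\in\partial}R_i .
\]
Set $U=\partial\cup N_j$ and $Y=\sum_{i\in U}R_i$, so that $|U|\leq2w+\Delta+1$. On $E_j$, the last two estimates give
\[
\min\{p(z'),p(\bar z')\}=\sqrt{p(z')p(\bar z')}\,e^{-|X_j|/2}\geq Bp_s(z)e^{-2Y}.
\]
The map $\tau_j$ preserves the reference measure, so $\A\geq B\,\E_s[1_{E_j}e^{-2Y}]$. H\"older's inequality and Eq.~(\ref{loc2}) yield
\[
n^{-(2J+1)}\leq P_s(E_j)^{2J+1}\leq\E_s[1_{E_j}e^{-2Y}]\,\big(\E_se^{Y/J}\big)^{2J}\leq e^{-\Gamma}e^{2J|U|}.
\]
This is Eq.~(\ref{cut}).

The theorem contains Predescu's limit for independent systems. Suppose that the subsystems have move densities $p_i$, log-ratios $X^{(i)}$, and divergences at most $D_0$. Take the graph without edges, $t_i=\sqrt{p_i(z_i)p_i(\bar z_i)}$, and $W_i=-X^{(i)}/2$. Since $\E_se^{|X^{(i)}|/2}\leq2e^{D_0/2}$, Eq.~(\ref{loc2}) holds with $J=2+D_0$. Thus $\Gamma=O(\log n)$, whether or not the subsystems are identical.

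Part (b) is proved in Appendix~B. The upper bound in (c) holds because the lexicographic order gives $w\leq1+L+\dots+L^{d-1}\leq2L^{d-1}$.

For the lower bounds, take spins $x_i=\pm1$, a set of sites $S$, and the target
\[
\rho(x)\propto\exp\Big(\beta\sum_{ij\in G}x_ix_j+\beta\sum_{i\in S}x_i\Big).
\]
Propose the global flip $y=-x$. This sampler is local, with $t_i\propto1_{\{y_i=-x_i\}}$ and $R_i\leq\beta(\Delta+2)$. Under $p_s$, the spins follow the Ising model without a field. Denoting its expectation by $\E_0$, we have
\begin{equation}\label{ising}
e^{-\Gamma}=\E_0\exp\Big(-\beta\Big|\sum_{i\in S}x_i\Big|\Big).
\end{equation}
Appendix~C deduces the lower bound in (c) from this formula.

\emph{Proof of (d).} Sufficiency follows from (a). For necessity, suppose that $w\geq\epsilon n$ along a subsequence. Let $e(x)$ count the edges with unequal spins, and define
\[
\mu=\max_S\min_x\Big\{e(x)+\Big|\sum_{i\in S}x_i\Big|\Big\}.
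\]
The zero-field weights are proportional to $e^{-2\beta e(x)}$, and these numbers sum to at least one. For a maximizing $S$, Eq.~(\ref{ising}) gives $\Gamma\geq\beta\mu-n\log2$.

We bound $\mu$ from below by recursive bisection, as in Ref.~\cite{BPTW}. For any $S$, a minimizing $x$ splits $S$ into two parts. Moving at most $|\sum_{i\in S}x_i|/2$ vertices makes their sizes differ by at most one, and leaves at most $\Delta\mu$ edges between them. Starting from the full vertex set, repeat this to depth $l$, and list the final pieces in the order of the binary tree. An edge crossing a given cut either lies within the piece at the cut or was separated by one of its $l$ ancestral bisections. Hence
\[
w\leq l\Delta\mu+\Delta\lceil n/2^l\rceil .
\]
Choose $l\geq1$ with $\Delta2^{-l}\leq\epsilon/2$. For large $n$, we obtain $\mu\geq\delta n$, where $\delta>0$ depends only on $\epsilon$ and $\Delta$. The choice $\beta=2/\delta$ gives $\Gamma\geq n$ with bounded strength.

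\section{Conclusions}

For many interacting systems, the R\'enyi divergence determines the acceptance probability up to a polynomial factor. Under Theorem~\ref{T2} or Theorem~\ref{T3}(a), $-\log\A=D/2+O(\log(2+D))$, and so $-\log\A\sim D/2$ however slowly $D$ diverges. For parallel tempering, $D$ is a second difference of the logarithm of the partition function \cite{Pre}. That single number fixes the swap rate within a factor of $2+D$, even across a first-order transition.

The choice of window matters for long steps. A Gaussian random walk realizes the upper exponent for every target, including those with hard cores or Lennard-Jones interactions, whereas a flat window does not. For local samplers on a lattice, the discrepancy is at most a surface effect.

Our results for Smart Monte Carlo assume bounded forces and do not cover singular repulsive cores. The numerical constants in Theorem~\ref{T2} have not been optimized.

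\appendix

\section{Proof of Lemma~\ref{L1}}

For a set of sites $U$, let $Z(U)=\E\exp(\sum_{b_\alpha\subset U}\Psi_\alpha)$. A \emph{word} is a sequence $\gamma=(\alpha_1,\dots,\alpha_l)$ of $l\geq1$ terms with a common owner. Define
\[
\Psi_\gamma=\frac1{l!}\prod_q\Psi_{\alpha_q},\qquad b_\gamma=\bigcup_qb_{\alpha_q},\qquad\epsilon_\gamma=\prod_q\epsilon_{\alpha_q}.
\]
Group the terms by owner and expand each exponential. Then $Z(U)$ is the sum of $\E\prod_\gamma\Psi_\gamma$ over all sets of words with distinct owners and supports in $U$. The $r_i$ are independent, so $\E\prod_\gamma|\Psi_\gamma|\leq\prod_\gamma\epsilon_\gamma$. The expansion converges absolutely.

Call two words adjacent if their supports meet. The expectation factorizes over connected components, and words in different components necessarily have different owners. Separating the component whose support contains $j\in U$ gives
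\begin{equation}\label{rec}
Z(U)=Z(U\setminus\{j\})+\sum_{S:\,j\in S\subset U}\zeta(S)Z(U\setminus S),
\end{equation}
where $\zeta(S)$ is the total contribution of the connected sets of words with support exactly $S$.

Put $\epsilon=4^{-\kappa-1}$. To sum over words of length $l$ containing $j$, choose the position of a letter containing $j$, and then that letter. This fixes the owner of the other letters. Thus
\begin{equation}\label{words}
\sum_{\gamma:\,j\in b_\gamma}\epsilon_\gamma4^{|b_\gamma|}\leq\sum_{l\geq1}l(4^\kappa\epsilon)^l=\frac49<\log2 .
\end{equation}

Let $H_N(j)$ be the sum of $\prod_\gamma\epsilon_\gamma2^{|b_\gamma|}$ over the sets of at most $N$ words that are either empty, or connected with $j$ in their support. We claim that $H_N(j)\leq2$. This is clear for $N=0$. For the inductive step, remove the words containing $j$. Each remaining component has fewer than $N$ words and meets the support of a removed word. Assign it to the first site where this happens; different components receive different sites. By induction, the sum over the remaining components is at most $2$ per site in the removed supports. Equation~(\ref{words}) then gives
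\[
H_N(j)\leq\prod_{\gamma:\,j\in b_\gamma}\big(1+\epsilon_\gamma4^{|b_\gamma|}\big)\leq2 .
\]
Letting $N\to\infty$ and discarding the empty set, we obtain $\sum_{S\ni j}|\zeta(S)|2^{|S|}\leq1$.

We now prove $|Z(U)|\geq|Z(U\setminus\{j\})|/2$ for all $j\in U$, by induction on $|U|$. The inductive hypothesis gives $|Z(U\setminus S)|\leq2^{|S|-1}|Z(U\setminus\{j\})|$. The sum in Eq.~(\ref{rec}) is therefore at most $|Z(U\setminus\{j\})|/2$ in modulus, as required. Since $Z(\emptyset)=1$, no $Z(U)$ vanishes.

\section{Proof of Theorem~\ref{T4}(b)}

We may assume $F>0$. Let $V_i=\sum_{b\ni i}\Phi_b/|b|$, and split Eq.~(\ref{W}) into the terms
\[
W_i=-V_i(x)-\theta(y_i-x_i)\partial_iV(x)-\tfrac12\theta^2\sigma^2[\partial_iV(x)]^2 .
\]
This gives Eq.~(\ref{loc1}) with $t_i\propto f((y_i-x_i)/\sigma)$. Put $r_i=|y_i-x_i|/\sigma$ and $C=2\sigma F+\sigma^2F^2$. For every $S$,
\begin{equation}\label{env}
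|W_i(\tau_Sz)+V_i(x)|\leq C\Big(1+\sum_{j\in N_i}r_j\Big),
\end{equation}
and $R_i$ is at most twice the right-hand side. This settles the compactly supported windows, for which $r_j\leq1$.

For Gaussian $f$, we need a moment estimate of the kind used for unbounded spin systems \cite{Rue}. For $a\in[0,\infty)^n$, write $|a|=\sum_ia_i$ and define
\[
\Lambda(a)=\log\E_se^{\sum_ia_ir_i},\qquad K=\sup_{0\neq a\in[0,1]^n}\Lambda(a)/|a| .
\]
The function $\Lambda$ is finite, because $2Bp_s(z)\leq p(z)+p(\bar z)$ and the $r_i$ have Gaussian tails under $p$. It is increasing and convex, with $\Lambda(0)=0$. Thus $K\leq\Lambda(1,\dots,1)<\infty$. We must bound $K$ independently of $n$.

Let $q_i$ be the sum of $r_j$ over the sites at distance one or two from $i$, and put $C_1=(\Delta+1)C$. Condition on $x$ and on all $y_j$ with $j\neq i$. By Eq.~(\ref{env}), the variable $(y_i-x_i)/\sigma$ has density proportional to $fe^H$, with $|H|\leq C_1(1+r_i+q_i)$. For $\lambda>0$, the conditional mean of $e^{\lambda r_i}$ is therefore at most $e^{K_\lambda+2C_1q_i}$, where
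\[
K_\lambda=2C_1+\log\frac{\int f(u)e^{(\lambda+C_1)|u|}du}{\int f(u)e^{-C_1|u|}du}.
\]
By Jensen's inequality, for $0\leq v\leq\lambda$,
\begin{equation}\label{onesite}
\E_s[e^{vr_i}\mid x,(y_j)_{j\neq i}]\leq\exp\big[(v/\lambda)(K_\lambda+2C_1q_i)\big].
\end{equation}

Color the sites with $\nu=\Delta^2+1$ colors so that distinct sites within distance two have different colors. Take $\lambda=\nu+4C_1\nu^2$. Given $x$ and the $y_j$ of all other colors, the $y_i$ of one color are independent. For $a\in[0,1]^n$, let $a^c$ be its restriction to the color $c$. Equation~(\ref{onesite}) gives
\[
\Lambda(\nu a^c)\leq\nu|a^c|K_\lambda/\lambda+\Lambda(b^c),\qquad b^c_j=\frac{2C_1\nu}\lambda\sum_{i:\,1\leq\mathrm{dist}(i,j)\leq2}a^c_i .
\]
Our choice of $\lambda$ ensures $b^c\in[0,1]^n$ and $|b^c|\leq|a^c|/2$. By convexity,
\[
\Lambda(a)\leq\nu^{-1}\sum_c\Lambda(\nu a^c)\leq|a|\,(K_\lambda/\lambda+K/2).
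\]
Hence $K\leq K':=2K_\lambda/\lambda$.

Finally, given $U$, set $a_j=|N_j\cap U|/(\Delta+1)$. Then $a\in[0,1]^n$, $|a|\leq|U|$, and
\[
\sum_{i\in U}R_i\leq2C_1\Big(|U|+\sum_ja_jr_j\Big).
\]
Equation~(\ref{loc2}) follows with $J=2C_1(1+K')$.

\section{Proof of the lower bound in Theorem~\ref{T4}(c)}

Surface-order large deviations of the Ising magnetization are classical \cite{Sch,Pis}. We give a Peierls argument for the estimate needed here. Take $S$ to be the whole grid, with $n=L^d$ and $\beta\geq1$. Let $m$ be the number of minority spins. Since $|\sum_ix_i|=n-2m$, Eq.~(\ref{ising}) gives
\[
e^{-\Gamma}\leq e^{-n/L}\,\E_0e^{2m/L}.
\]

A \emph{contour} is a minimal nonempty edge cut. Each contour $\gamma$ is the edge boundary of a set $K_\gamma$ with $|K_\gamma|\leq n/2$. The grid inequality of Bollob\'as and Leader \cite{BoL} states that every set $K$ of at most $n/2$ sites has at least
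\[
\min_{1\leq r\leq d}r|K|^{1-1/r}L^{d/r-1}\geq|K|^{1-1/d}
\]
boundary edges, the minimum being over integers $r$. Hence $|K_\gamma|\leq|\gamma|^2$ and $|K_\gamma|\leq L|\gamma|$.

Call two edges adjacent if they lie in a common unit square. The squares generate the cycles of the grid modulo two, so an edge set is a cut exactly when it meets every square in an even number of edges. Each connected component of a cut is thus a cut, and contours are connected. An edge has fewer than $6d$ adjacent edges. Encoding a connected set by a walk around a spanning tree shows that there are at most $dn(6d)^{2l}$ contours of size $l$.

The edges with unequal spins form a disjoint union of contours. Flipping the corresponding sets $K_\gamma$ produces a constant configuration, so $m\leq\sum_\gamma|K_\gamma|$. For any fixed disjoint contours, the same flip shows that all their edges have unequal spins with probability at most $\prod_\gamma e^{-2\beta|\gamma|}$. Expanding the product $\prod_\gamma[1+(e^{2|K_\gamma|/L}-1)]$ and taking expectations, we obtain
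\[
\log\E_0e^{2m/L}\leq\sum_\gamma e^{-2\beta|\gamma|}\big(e^{2|K_\gamma|/L}-1\big)\leq\frac{2dn}L\sum_{l\geq1}l^2\big(36d^2e^{2-2\beta}\big)^l .
\]
The second step uses $e^v-1\leq ve^v$ and both bounds on $|K_\gamma|$. For a large $\beta$ depending only on $d$, the right-hand side is at most $n/2L$. Therefore $\Gamma\geq L^{d-1}/2$.

\end{document}
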